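\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\x}{\bm{x}}
\newcommand{\rt}{\tilde{\bm{r}}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Sharp bounds on the angle between classes\\ in iterative classification of binary data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When data is stored as one-bit measurements, it can be classified by letting tuples of random hyperplanes vote. Molitor and Needell proposed feeding the resulting score vectors back into the same classifier. For two equal, uniformly filled wedges in the plane, they bounded the probability that one application with one level leaves a small angle between the classes. We replace their bound by exponential concentration around an explicit angle, and we then follow the angle through all later applications. Suppose the classes are an angle $A_{12}$ apart and $m$ hyperplanes are used in each application. With three or more levels, the angle grows geometrically and becomes exactly $\pi/2$ after logarithmically many applications, except with probability $O(e^{-cmA_{12}})$. This holds for arbitrary class sizes and distributions, and the exponent is optimal up to a constant. With one or two levels no such guarantee is possible. In the original one-level model, with wedges and gap of total angle $\Omega$, we prove upper and lower bounds on the failure probability whose exponents both have order $mA_{12}^2/\Omega$.
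\end{abstract}

\section{Introduction}
We study a classifier that sees only which side of each of several random hyperplanes a data point lies on. Needell, Saab and Woolf \cite{NSW} introduced such a method, known as simple classification for binary data (SCB). It gives each point a vector of class scores by adding the votes of tuples of hyperplanes. The length of a tuple is called its \emph{level}. Molitor and Needell \cite{MN} proposed an iterative version (ISCB), in which the score vectors from one application are the data for the next, and they found that a few applications often improve accuracy.

The available theory explains little of this improvement. The analysis in \cite{NSW} concerns one application with one level to two planar cones; see also \cite{MNNSS}. In \cite{MN}, repeated applications are analyzed for point masses, and for data and hyperplanes that are both exactly mirror symmetric. The main theorem there treats independent random hyperplanes and two wedges of equal angle, filled uniformly. Suppose $k_1$ and $k_2$ hyperplanes cut the wedges and $j$ pass between them. Then \cite[Theorem 1]{MN} states that the angle $\theta$ between the classes after one application with one level satisfies
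\begin{equation}\label{eq:old}
\Pm(\theta\le a)\le\frac{C_1j(k_1+k_2)+C_2(k_1^2+k_2^2)+C_3k_1k_2+C_4(k_1+k_2)}{j^2\cos a},
\end{equation}
with explicit positive constants, the first being $C_1=2\log2-1$. This bound exceeds one if $j\le C_1(k_1+k_2)$, and it does not tend to zero when $j,k_1,k_2$ grow in proportion. We know of no later improvement, nor of a result on repeated applications in this model.

Two other lines of work are related. Random network layers are known to make separated classes linearly separable \cite{DGJS,GMS}, but those layers do not depend on the labels and they map into a space of high dimension. Here every application is trained and has two outputs. Closer in spirit is the amplification of a small advantage by composing a random construction with itself, as in Valiant's work \cite{Valiant}. We borrow from it the idea of following a scalar map away from a repelling fixed point; see also the treatment of iterated majority in \cite{ASP}.

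\subsection{Contribution}
Write $A_{12}$ for the angle between the wedges, $\Omega$ for the total angle of the wedges and the gap, $m$ for the number of hyperplanes per application, and $L$ for the number of levels. We show that the angle between the classes eventually equals either $\pi/2$, in which case all the data is classified correctly, or $0$, in which case points of different classes have merged for good. Our main results are as follows.
\begin{itemize}
\item For one application, we identify the angle at which $\Pm(\theta\le a)$ passes from near zero to near one, and we give exponential bounds on both sides of it (Theorem~\ref{thm:one}). The wedges need not be equal or uniformly filled.
\item For $L\ge3$, the angle reaches $\pi/2$ with high probability once $m\gg1/A_{12}$, whatever the sizes and distributions of the classes (Theorem~\ref{thm:three}). That many hyperplanes are needed merely for one of them to pass between the classes. For $L\le2$, there is a fixed data set on which ISCB fails with probability tending to one as $m\to\infty$ (Proposition~\ref{prop:two}).
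\item For $L=1$ in the setting of \eqref{eq:old}, the angle after $k$ applications has order $(4/\pi)^kA_{12}/\Omega$ until it saturates. For $A_{12}\le\pi/2$, the probability of reaching $\pi/2$ tends to one if and only if $m\gg\Omega/A_{12}^2$ (Theorem~\ref{thm:single}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:alg} recalls SCB and ISCB. Section~\ref{sec:theory} sets up the angular model and then treats, in turn, one application, iteration with at least three levels, the obstruction for fewer levels, and iteration with one level. Section~\ref{sec:concl} concludes. The longer calculations for the last case are in Appendix~\ref{sec:app}.

\section{Classification using binary data}\label{sec:alg}
We work with two classes in $\RR^2$, indexed by $g\in\{1,2\}$, and write $g'$ for the class other than $g$. A point $\x$ is observed through $\sign(\bm A\x)$, where $\bm A\in\RR^{m\times2}$. Each row of $\bm A$ defines a line through the origin, so only the direction of $\x$ matters. The training data of class $g$ is a finite nonzero measure $\mu_g$ on directions. This covers finite training sets as well as the continuous distributions used in \cite{MN,NSW}. By a \emph{data point} we mean a point in the support of $\mu_1+\mu_2$.

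\subsection{Simple classification for binary data (SCB)}
Let $m>L$. For each level $\ell=1,\dots,L$, SCB draws $m$ distinct $\ell$-element sets of lines, uniformly at random and independently between levels \cite{NSW}. We call these sets \emph{tuples}. At level one, each line is used exactly once. The sign patterns of a tuple divide the plane into cells, and the tuple gives every point of a cell $\mathcal C$ the \emph{vote}
\begin{equation}\label{eq:vote}
\frac{|\mu_1(\mathcal C)-\mu_2(\mathcal C)|}{(\mu_1(\mathcal C)+\mu_2(\mathcal C))^2}\,\big(\mu_1(\mathcal C),\,\mu_2(\mathcal C)\big).
\end{equation}
Empty cells vote zero. The entries of a vote sum to at most one. The score vector $\rt(\x)$ is the sum of the $Lm$ votes for $\x$, and the predicted class is the index of its larger entry. We omit the usual factor $1/(Lm)$, which affects neither angles nor predictions.

\subsection{Iterative classification for binary data (ISCB)}
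ISCB replaces every point by its score vector, keeps the labels, and runs SCB again with new, independent lines and tuples. We write $\rt_k(\x)$ for the output of application $k$. In the first application the rows of $\bm A$ are standard Gaussian, so the lines have independent uniform directions. In later applications, as in \cite{MN}, each row is conditioned to have one positive and one negative entry. The lines are then uniform among those that meet the positive quadrant.

\section{Theoretical analysis}\label{sec:theory}
We use three standard estimates. If $X$ is a sum of $N$ independent variables, each confined to an interval of length $b$, then $\Pm(X-\E X\ge t)\le e^{-2t^2/(Nb^2)}$. If the summands are indicators, then $\Pm(X\le(1-\varepsilon)\E X)\le e^{-\varepsilon^2\E X/2}$. Both bounds remain valid for sums of independent groups of indicators, each group sampled without replacement, because such sampling does not increase the moment generating function \cite[Theorem 4]{Hoeffding}. Finally, the empirical distribution function $F_N$ of $N$ independent samples from $F$ satisfies $\Pm(\sup|F_N-F|>t)\le2e^{-2Nt^2}$ \cite{Massart}. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

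\subsection{The angular model}\label{sec:model}
Let $G_g$ be the smallest wedge that supports $\mu_g$, and let $A_g$ be its angle. We assume that the wedges are separated by a gap of angle $A_{12}>0$ and, as in \cite{NSW}, that
\[
\Omega:=A_1+A_{12}+A_2\le\pi.
\]
The \emph{uniform model} is the special case studied in \cite{MN}: $A_1=A_2>0$ and $\mu_g$ is angular measure on $G_g$. Let $\x_1\in G_1$ and $\x_2\in G_2$ be the edges that border the gap. Let $\theta_k$ be the angle between $\rt_k(\x_1)$ and $\rt_k(\x_2)$, taken to be zero if these vectors coincide.

Call a tuple \emph{separating} if one of its lines passes through the gap. For one level in the uniform model, formula \eqref{eq:edges} below appears in \cite{MN}.

\begin{lemma}\label{lem:cot}
Consider one application with $J$ separating tuples. Almost surely, as a data point moves from the outer edge of $G_1$ to the outer edge of $G_2$, its first score does not increase and its second score does not decrease. Moreover,
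\begin{equation}\label{eq:edges}
\rt(\x_1)=(J+P,\,Q),\qquad \rt(\x_2)=(P,\,J+Q),
\end{equation}
where $P,Q\ge0$ and $S:=P+Q\le Lm-J$. If $J\ge1$, the angle $\theta$ between these vectors satisfies
\begin{equation}\label{eq:cot}
\cot\theta=\frac{JS+P^2+Q^2}{J(J+S)}\le\frac SJ\le\frac{Lm-J}{J}.
\end{equation}
\end{lemma}
\begin{proof}
Since $\Omega\le\pi$, a tuple cuts the sector containing the data into consecutive cells. Almost surely, the lines avoid the countably many endpoints of the intervals complementary to the support, so every cell that contains a data point has positive mass. A separating tuple therefore votes $(1,0)$ on class 1 and $(0,1)$ on class 2. Any other tuple has a cell containing both $\x_1$ and $\x_2$. It votes $(1,0)$ on the data before that cell and $(0,1)$ on the data after it. This proves the monotonicity, and also \eqref{eq:edges}, where $(P,Q)$ is the sum of the votes of the shared cells. The two vectors in \eqref{eq:edges} have inner product $JS+P^2+Q^2$ and determinant $J(J+S)$. Finally, $P^2+Q^2\le S^2$.
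\end{proof}

If $J\ge1$, the output again consists of two disjoint wedges. Class 1 is nearer the first axis, and the inner edges are the images of $\x_1$ and $\x_2$. So the lemma applies repeatedly, and $\theta_k$ is the smallest angle between score vectors of different classes. Given the past, each line of application $k+1$ passes through the current gap with probability
\[
q_0=A_{12}/\pi,\qquad q_k=2\theta_k/\pi\quad(k\ge1).
\]
For $k\ge1$, if $q_k>1/2$ then the gap contains the diagonal and every data point is classified correctly.

The values $0$ and $\pi/2$ of $\theta_k$ are absorbing. In every application, with conditional probability at least $2^{-m}$, either all lines or no lines pass through the gap, and one of these values is reached. Thus $\theta_k$ is almost surely eventually constant, with final value $\theta_\infty\in\{0,\pi/2\}$. If no line of the first application passes through the gap, then $\theta_\infty=0$. Hence, for every $L$,
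\begin{equation}\label{eq:trivial}
\Pm(\theta_\infty=0)\ge(1-A_{12}/\pi)^m\ge e^{-mA_{12}}\qquad\text{if }A_{12}\le\pi/2.
\end{equation}

\subsection{A single application}
Take $L=1$. Condition on the numbers $k_1,k_2$ of lines that cut the wedges and on the number $j$ of lines through the gap, with $j\ge1$ and $k_1+k_2\ge1$. Put $V=P-Q$. Then \eqref{eq:cot} becomes
\[
j\cot\theta_1=F(S,V):=\frac{(j+S)^2-j^2+V^2}{2(j+S)}.
\]
On the convex set $|V|\le S$ we have
\[
\partial_SF=\frac12+\frac{j^2-V^2}{2(j+S)^2}\ge0,\qquad
\partial_SF+|\partial_VF|=1+\frac{j^2-(j+S-|V|)^2}{2(j+S)^2}\le1.
\]
Let $S_*$ and $V_*$ be the conditional means of $S$ and $V$, and define $\theta_*\in(0,\pi/2]$ by
\begin{equation}\label{eq:star}
\cot\theta_*=\frac{(j+S_*)^2-j^2+V_*^2}{2j(j+S_*)}.
\end{equation}
By the mean value theorem,
\[
j(\cot\theta_1-\cot\theta_*)=\lambda_1(S-S_*)+\lambda_2(V-V_*),\qquad\lambda_1\ge0,\quad\lambda_1+|\lambda_2|\le1.
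\]
The left side can be at least $t>0$ only if $S-S_*\ge t$ or $|V-V_*|\ge t$. Likewise, it can be at most $-t$ only if $S-S_*\le-t$ or $|V-V_*|\ge t$.

Lines that miss the wedges and the gap cast a fixed vote. Up to constants, $S$ and $V$ are therefore sums of $k_1+k_2$ independent terms, lying in $[0,1]$ and $[-1,1]$ respectively. In the uniform model the fixed vote is zero. A line that cuts $G_1$ leaves a uniformly distributed fraction $u$ of it on the side of the gap, and votes $\frac{1-u}{(1+u)^2}(u,1)$ on that side. It adds $\frac{1-u}{1+u}$ to $S$ and $-(\frac{1-u}{1+u})^2$ to $V$. For $G_2$ the sign of the second term is reversed. Each term now has range one, and integrating over $u$ gives
\begin{equation}\label{eq:means}
S_*=(2\log2-1)(k_1+k_2),\qquad V_*=(3-4\log2)(k_2-k_1).
\end{equation}
Hoeffding's inequality for three one-sided events, together with \eqref{eq:cot}, proves the following.

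\begin{theorem}\label{thm:one}
In the uniform model with $L=1$, condition on $k_1,k_2,j$ and define $\theta_*$ by \eqref{eq:star} and \eqref{eq:means}. Almost surely $\tan\theta_1\ge j/(k_1+k_2)$. For $0<a<\theta_*$,
\[
\Pm(\theta_1\le a)\le3\exp\left(-\frac{2j^2(\cot a-\cot\theta_*)^2}{k_1+k_2}\right),
\]
and for $\theta_*<a<\pi/2$ the same bound holds for $\Pm(\theta_1\ge a)$. For arbitrary $\mu_1,\mu_2$ as in Section~\ref{sec:model}, both tail bounds hold with the exponent divided by four and with the conditional means in place of \eqref{eq:means}.
\end{theorem}

For example, if $j=k_1=k_2$, then \eqref{eq:old} exceeds one for every $a$, whereas $\theta_*\approx1.03$ and $\Pm(\theta_1\le\pi/4)\le3e^{-0.15j}$. The identity \eqref{eq:cot} also improves \eqref{eq:old} for every value of the parameters. Indeed, the numerator of \eqref{eq:old} is $\E(jS+P^2+Q^2)$, so Markov's inequality applied to $\cot\theta_1$ gives \eqref{eq:old} multiplied by $\sin a$.

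\subsection{Iteration with three or more levels}
We return to arbitrary $\mu_1,\mu_2$ and $L$. Consider an application in which each line passes through the gap with probability $q$, and let
\[
h(q)=1-\frac1L\sum_{\ell=1}^L(1-q)^\ell.
\]
This function is increasing and concave, with $h(0)=0$ and $h(q)\ge q$. If $j$ lines pass through the gap, a uniform $\ell$-element set avoids them with probability at most $(1-j/m)^\ell$. Hence
\begin{equation}\label{eq:meanJ}
\E(J\mid j)\ge Lm\,h(j/m)\ge Lj.
\end{equation}
For $0<\varepsilon<1$, we have $j\ge(1-\varepsilon/2)mq$ except with probability $e^{-\varepsilon^2mq/8}$. In that case $h(j/m)\ge(1-\varepsilon/2)h(q)$ by concavity. A second Chernoff bound, applied to $J$ given $j$, yields
\begin{equation}\label{eq:chernoff}
\Pm\left(\frac J{Lm}<(1-\varepsilon)h(q)\right)\le2e^{-\varepsilon^2mq/16}.
\end{equation}

We first show that a wide gap is completed quickly, for any number of levels.

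\begin{lemma}\label{lem:finish}
Condition on the first $K\ge0$ applications and suppose that $q_K\ge5/6$. There is an event $\mathcal E$ of probability at least $1-Ce^{-cm}$ on which $q_k\ge5/6$ for all $k\ge K$, and
\[
\Pm(\mathcal E\text{ and }\theta_{K+i+1}\ne\pi/2)\le m(4/5)^i\qquad(i\ge0).
\]
\end{lemma}
\begin{proof}
Put $p_k=1-q_k$, and let $Z_k=1-J/(Lm)$ in application $k+1$. By \eqref{eq:meanJ}, the conditional mean of $Z_k$ is at most $p_k$. If $Z_k\le1/5$, then \eqref{eq:cot} and the inequality $\pi/2-\theta\le\cot\theta$ give
\[
p_{k+1}\le\frac2\pi\,\frac{Z_k}{1-Z_k}\le\frac45Z_k\le\frac16.
\]
Let $\mathcal E_i$ be the event that $Z_K,\dots,Z_{K+i-1}\le1/5$. By induction, $\E(p_{K+i}\mathbf 1_{\mathcal E_i})\le(4/5)^i/6$. Inequality \eqref{eq:chernoff} with $\varepsilon=1/25$ and Markov's inequality now give
\[
\Pm(\mathcal E_i\setminus\mathcal E_{i+1})\le\min\{2e^{-cm},(4/5)^i\}\le\sqrt2\,e^{-cm/2}(4/5)^{i/2}.
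\]
Take $\mathcal E=\bigcap_i\mathcal E_i$ and sum over $i$. Finally, $\theta_{K+i+1}\ne\pi/2$ requires some line of that application to miss the gap, which has conditional probability at most $mp_{K+i}$.
\end{proof}

To widen a narrow gap, we follow the odds $\omega(x)=x/(1-x)$. With $p=1-q$, Chebyshev's sum inequality gives
\[
\omega(h(q))=\frac qp\cdot\frac{\sum_{i=0}^{L-1}(L-i)p^i}{\sum_{i=0}^{L-1}p^i}\ge\frac{L+1}2\,\omega(q).
\]
Also, $\sin\theta\le\theta$ and $\cos\theta\ge1-2\theta/\pi$ on $[0,\pi/2]$. Together with \eqref{eq:cot}, this shows that
\[
\omega(q_{k+1})\ge\frac2\pi\tan\theta_{k+1}\ge\frac2\pi\,\omega\Big(\frac J{Lm}\Big).
\]
Apart from sampling error, each application thus multiplies the odds by at least $(L+1)/\pi$. This factor exceeds one exactly when $L\ge3$.

\begin{theorem}\label{thm:three}
Let $L\ge3$ and $1<\rho<(L+1)/\pi$. There are constants $c,C>0$, depending only on $L$ and $\rho$, such that the following holds for all $\mu_1,\mu_2$ as in Section~\ref{sec:model}. With probability at least $1-Ce^{-cmA_{12}}$,
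\[
\theta_k\ge\min\{\rho^kA_{12}/12,\ 5\pi/12\}\qquad\text{for all }k\ge1.
\]
Moreover, with $K=\lceil\log(5\pi/A_{12})/\log\rho\rceil$,
\[
\Pm(\theta_{K+i+1}\ne\pi/2)\le Ce^{-cmA_{12}}+m(4/5)^i\qquad(i\ge0).
\]
In particular, if $A_{12}\le\pi/2$, then $e^{-mA_{12}}\le\Pm(\theta_\infty=0)\le Ce^{-cmA_{12}}$.
\end{theorem}
\begin{proof}
We may assume $mA_{12}\ge1$, since otherwise the upper bounds are trivial for large $C$. We have $\omega((1-\varepsilon)x)=(1-\varepsilon)\omega(x)/(1+\varepsilon\omega(x))$, and $\omega(h(q))$ is bounded on $[0,5/6]$. So there is $\varepsilon=\varepsilon(L,\rho)>0$ such that
\[
\tfrac2\pi\,\omega\big((1-\varepsilon)h(q)\big)\ge\rho\,\omega(q)\qquad(0\le q\le5/6).
\]
Let $K_0$ be the first $k$ with $q_k\ge5/6$. By \eqref{eq:chernoff}, for $k<K_0$ we have $\omega(q_{k+1})\ge\rho\,\omega(q_k)$ except with conditional probability $2e^{-\varepsilon^2mq_k/16}$. If all earlier steps succeeded and $k<K_0$, then $q_k\ge\omega(q_k)/6\ge\rho^kq_0/6$. The probability that some step before $K_0$ fails is therefore at most
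\[
\sum_{k\ge0}2\exp(-\varepsilon^2m\rho^kq_0/96)\le Ce^{-cmA_{12}}.
\]
If no step fails, then $K_0\le K$, because $\rho^Kq_0\ge5=\omega(5/6)$. Now apply Lemma~\ref{lem:finish} at time $K_0$. The final statement follows by letting $i\to\infty$ and using \eqref{eq:trivial}.
\end{proof}

The theorem does not require the first application to classify correctly. Its proof also uses the initial lines only through $q_0$. For two classes in any dimension, it can thus be started from any application whose score vectors form two disjoint wedges, with $A_{12}$ replaced by twice the angle between them.

\subsection{Two levels are not enough}
For $L\le2$ the factor $(L+1)/\pi$ is less than one. The next example shows that the gap can really shrink. Let class 2 consist of $10^4$ copies of $\x_2$. Let class 1 consist of $\x_1$ and $10^4-1$ copies of a point $\x_0$ at angle $0.99\pi$ from $\x_1$. Take $A_{12}=0.005\pi$.

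\begin{proposition}\label{prop:two}
For this data and $L\in\{1,2\}$, we have $\Pm(\theta_\infty=0)\to1$ as $m\to\infty$.
\end{proposition}
\begin{proof}
Put $u=10^{-4}$ and $b=(1-u)/(1+u)^2$. In a given application, let $v$ be the probability that a line fails to separate the current images of $\x_0$ and $\x_1$. Initially $v=0.01$. Let $X$ be the fraction of tuples that contain such a line, and call the application \emph{typical} if $X\le0.0151$. Given the lines, the mean of $X$ is at most $3/2$ times the fraction of such lines. If $v\le0.01$, two uses of Hoeffding's inequality show that the application is typical except with probability $2e^{-cm}$.

Every tuple not counted by $X$ votes $(ub,b)$ at $\x_1$ and $\x_2$. Every tuple votes $(1,0)$ or zero at $\x_0$, so $\x_0$ is sent to the first axis. After a typical application, the new values $v'$ and $q'$ therefore satisfy
\[
v'\le\frac2\pi\,\frac{X+u}{b(1-X)}\le0.01,\qquad
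q'\le\frac2\pi\,\frac{J(J+S)}{Q^2}\le\frac2\pi\,\frac{J/(Lm)}{b^2(1-X)^2},
\]
where the second bound uses \eqref{eq:cot}. A union bound gives $\E J/(Lm)\le3q/2$, so $\E(q'\mathbf 1_{\rm typical})\le0.99q$.

Stop as soon as the gap closes, and let $I=\lceil200\log m\rceil$. The probability that the first $I$ applications are typical and a line of the next one passes through the gap is at most $m(0.99)^I\le1/m$. Hence $\Pm(\theta_\infty\ne0)\le1/m+2Ie^{-cm}$.
\end{proof}

\subsection{Iteration with one level}\label{sec:single}
We now take $L=1$ in the uniform model. The worst-case factor $2/\pi$ is of no use here. The gap grows only because the two classes are nearly symmetric, and the random lines disturb this symmetry. We therefore follow the positions of all the data points. Put
\[
\gamma=A_{12}/\Omega,\qquad n=m\Omega/\pi,\qquad\Lambda=4/\pi,\qquad f(x)=\Lambda\arctan x.
\]

For $w\in[0,1]$, let $\x_g(w)$ be the direction in $G_g$ that has a fraction $u=w/(2-w)$ of class $g$ between itself and the gap. This choice makes $\frac{1-u}{1+u}=1-w$. The signed angle from the bisector of the gap to $\x_g(w)$, in units of $\Omega/2$, is
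\[
y_0^g(w)=\gamma+(1-\gamma)\frac w{2-w}\ge\frac w2.
\]
For $k\ge1$, let $y_k^g(w)$ be the angle from the diagonal to $\rt_k(\x_g(w))$, in units of $\pi/4$ and counted positive toward axis $g$. Then $q_k=(y_k^1(0)+y_k^2(0))/2$. All data points are classified correctly if $y_k^1(0)$ and $y_k^2(0)$ are both positive.

In the coordinate used for class 1, the lines of application $k+1$ are independent uniform points $\xi_i\in[-1,1]$. For $k=0$ we keep only the $N\sim{\rm Bin}(m,\Omega/\pi)$ lines that meet the wedges or the gap, since the others vote zero. Define
\[
Y_k^1(w)=\operatorname{avg}_i\sign(y_k^1(w)-\xi_i),\qquad Y_k^2(w)=\operatorname{avg}_i\sign(y_k^2(w)+\xi_i),
\]
where a point lying on a line is put on the side given by its binary measurement. Let $\varepsilon_k$ be twice the Kolmogorov distance between the empirical law of the $\xi_i$ and their true law. Then
\begin{equation}\label{eq:noise}
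\sup_{g,w}|Y_k^g(w)-y_k^g(w)|\le\varepsilon_k,\qquad\Pm(\varepsilon_k>\varepsilon)\le2e^{-m\varepsilon^2/2}.
\end{equation}
For $k=0$, the probability is conditional on $N$, and $N$ replaces $m$.

A \emph{profile} is a pair $Y=(Y^1,Y^2)$ of nondecreasing functions $[0,1]\to[-1,1]$ with $Y^1(0)+Y^2(0)\ge0$. By Lemma~\ref{lem:cot}, each $Y_k$ is a profile. Writing $w\vee s=\max\{w,s\}$, define the linear expressions
\begin{align*}
D^g(w)&=2Y^g(w)-\int_0^1\big[Y^g(w\vee s)-Y^{g'}(s)\big]\,2(1-s)\,ds,\\
T^g(w)&=\int_0^1\big[Y^g(w\vee s)+Y^{g'}(s)\big]\,ds,
\end{align*}
and also
\[
M(Y)=\frac12\int_0^1\big(Y^1(s)+Y^2(s)\big)\,ds,\qquad B(Y)=\int_0^1\big(Y^1(s)-Y^2(s)\big)(1-s)\,ds.
\]
Note that $2M(Y)\le T^g\le2$. When $M(Y)>0$, set $\Phi(Y)^g=f(D^g/T^g)$.

\begin{lemma}\label{lem:recursion}
If $M(Y_k)>0$, then $y_{k+1}=\Phi(Y_k)$. For every profile $Y$ with $M=M(Y)>0$, the pair $\Phi(Y)$ is a profile, and with $B=B(Y)$,
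\begin{equation}\label{eq:edge}
\Phi(Y)^1(0)=f\Big(\frac{Y^1(0)-B}M\Big),\qquad\Phi(Y)^2(0)=f\Big(\frac{Y^2(0)+B}M\Big).
\end{equation}
\end{lemma}
\begin{proof}
First suppose there is only one line, and that it splits class 1 at parameter $v$. Then $Y^1(w)=\sign(w-v)$ and $Y^2\equiv1$. Direct integration shows that $\frac12(D^g,T^g)$ equals
\begin{itemize}
\item $(1,1)$ for $g=1$ and $w>v$;
\item $(-(1-v)^2,\,1-v)$ for $g=1$ and $w<v$;
\item $((1-v)^2,\,1-v)$ for $g=2$.
\end{itemize}
By \eqref{eq:vote}, these are the difference (entry $g$ minus entry $g'$) and the sum of the entries of the line's vote at $\x_g(w)$. The same is true for a line that splits class 2, for a line through the gap ($Y^1\equiv Y^2\equiv1$), and for a line outside the data ($Y^1\equiv-Y^2\equiv\pm1$). By linearity, $D^g/T^g$ is the tangent of the angle from the diagonal to the new score vector. This proves the first claim.

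Formula \eqref{eq:edge} is the definition at $w=0$. For any profile,
\begin{align}
T^g-D^g&=\int_0^1\big(Y^g(s)-Y^g(w)\big)_+(3-2s)\,ds+\int_0^1Y^{g'}(s)(2s-1)\,ds,\label{eq:TD}\\
T^g+D^g&=2Y^g(w)+\int_0^1Y^g(w\vee s)(2s-1)\,ds+\int_0^1Y^{g'}(s)(3-2s)\,ds.\notag
\end{align}
A nondecreasing function has nonnegative integral against $2s-1$. So the first expression is nonnegative, and the second is at least $2Y^g(0)+2Y^{g'}(0)\ge0$. The first is nonincreasing in $w$ and the second is nondecreasing. Hence $D^g/T^g$ is nondecreasing with values in $[-1,1]$. By \eqref{eq:edge}, $\Phi(Y)^1(0)+\Phi(Y)^2(0)\ge0$.
\end{proof}

The noiseless trajectory is $\bar y_0=y_0$, $\bar y_{k+1}=\Phi(\bar y_k)$. Its two components agree, so we drop the class index. Put $M_k=M(\bar y_k)$, $\sigma=\sqrt{5/6}$ and $w_k=\sigma^k/20$. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:noiseless}
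For all $k\ge0$,
\[
\frac{\gamma\Lambda^k}{1+\gamma\Lambda^k}\le\bar y_k(0)\le C\gamma\Lambda^k,\qquad
\bar y_k(w_k)\ge1-41\sigma^k,\qquad M_k\ge\max\{1/45,\ 1-42\sigma^k\}.
\]
\end{lemma}

For a pair of functions, let $\|\cdot\|_\infty$ and $\|\cdot\|_1$ denote the larger of the corresponding norms of its components. Put $\alpha_k=\|Y_k-\bar y_k\|_\infty$ and $\beta_k=\|Y_k-\bar y_k\|_1$. The key fact is that errors grow no faster than the gap does, and strictly more slowly on average.

\begin{lemma}\label{lem:stable}
There are absolute constants $c_0\in(0,1)$ and $C_0\ge1$ with the following property. Suppose that $\varepsilon\Lambda^K\le c_0$, that $\alpha_0\le\varepsilon$, and that $\varepsilon_k\le\varepsilon\sqrt k$ for $1\le k\le K$. Then, for $k\le K$, we have $M(Y_k)>0$ and
\[
\alpha_k\le C_0\varepsilon\Lambda^k,\qquad\beta_k\le C_0\varepsilon(6/5)^k.
\]
Also, $\beta_{k+1}\le C\beta_k+\varepsilon_{k+1}$ for $k<K$.
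\end{lemma}

The noise has size about $n^{-1/2}$, and it competes with the initial half-gap $\gamma$. The outcome is thus governed by $n\gamma^2=mA_{12}^2/(\pi\Omega)$.

\begin{theorem}\label{thm:single}
Consider the uniform model with $L=1$. With probability at least $1-C\exp(-cmA_{12}^2/\Omega)$, every application classifies every data point correctly, and
\[
c\min\Big\{\Big(\frac4\pi\Big)^k\frac{A_{12}}\Omega,\ 1\Big\}\le\theta_k\le C\Big(\frac4\pi\Big)^k\frac{A_{12}}\Omega\qquad\text{for all }k\ge1.
\]
With $K=\lceil\log(12\Omega/A_{12})/\log(4/\pi)\rceil$,
\[
\Pm(\theta_{K+i+1}\ne\pi/2)\le C\exp(-cmA_{12}^2/\Omega)+m(4/5)^i\qquad(i\ge0).
\]
Conversely, if $A_{12}\le\pi/2$, then
\begin{equation}\label{eq:lower}
\Pm(\theta_\infty=0)\ge c\exp(-CmA_{12}^2/\Omega).
\end{equation}
\end{theorem}
\begin{proof}
We prove \eqref{eq:lower} in Appendix~\ref{sec:lower}. For the other claims we may assume $n\gamma^2\ge1$. Let $\varepsilon=c_1\gamma$, where $16c_1\le c_0$ and $17(C_0+1)c_1\le1/13$. By \eqref{eq:noise}, the conditions $N\ge n/2$, $\varepsilon_0\le\varepsilon$, and $\varepsilon_k\le\varepsilon\sqrt k$ for $1\le k\le K$ hold except with probability
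\[
e^{-n/8}+2e^{-n\varepsilon^2/4}+\sum_{k\ge1}2e^{-m\varepsilon^2k/2}\le Ce^{-cn\gamma^2}.
\]
Assume that they hold. Since $12\le\gamma\Lambda^K\le16$, Lemma~\ref{lem:stable} applies, and Lemma~\ref{lem:noiseless} gives $\bar y_k(0)\ge\gamma\Lambda^k/17$ for $k\le K$. Using $\sqrt k\le\Lambda^k$, we obtain
\[
|y_k^g(0)-\bar y_k(0)|\le\alpha_k+\varepsilon_k\le(C_0+1)c_1\gamma\Lambda^k\le\bar y_k(0)/13\qquad(1\le k\le K).
\]
This gives correct classification and both bounds on $\theta_k$ up to time $K$. It also gives $q_K\ge(12/13)^2>5/6$. Lemma~\ref{lem:finish} covers all later times, and its exceptional probability is absorbed because $m\ge n\gamma^2$.
\end{proof}

\section{Conclusion}\label{sec:concl}
In the angular model, iteration turns a narrow gap into a right angle within logarithmically many applications, provided enough hyperplanes and levels are used. For uniform wedges of fixed width, one level requires on the order of $A_{12}^{-2}$ hyperplanes. Three levels require only on the order of $A_{12}^{-1}$, and three is the smallest number of levels that works for all distributions.

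We have not optimized the constants. Our guarantees concern two classes and points in the support of the training measures. Test points outside that support, more than two classes, and the number of hyperplanes needed with two levels in the uniform model remain to be studied.

\appendix
\section{Detailed calculations for Section~\ref{sec:single}}\label{sec:app}
The function $f$ is odd, increasing and $\Lambda$-Lipschitz. It satisfies $f(1)=1$ and $f'\ge f'(1)=2/\pi$ on $[-1,1]$. We will also use
\begin{equation}\label{eq:mobius}
\frac1{f(x)}-1\le\frac1\Lambda\Big(\frac1x-1\Big)\qquad(0<x\le1).
\end{equation}
To see this, put $\kappa=\Lambda-1$. The function $\arctan x-x/(1+\kappa x)$ vanishes at $0$ and $1$. Its derivative has the sign of $2\kappa-(1-\kappa^2)x$, so it first increases and then decreases. It is therefore nonnegative on $[0,1]$, which is \eqref{eq:mobius}. It follows that $f(x)>x$ on $(0,1)$, and that the iterates of $f$ satisfy
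\begin{equation}\label{eq:iterates}
f^{\circ k}(x)\ge\frac{\Lambda^kx}{1+\Lambda^kx}\qquad(0<x\le1).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:noiseless}}
For a profile $(y,y)$ with $y>0$, we have $T\le2$ and
\[
D(w)=2y(w)-\int_0^w\big(y(w)-y(s)\big)\,2(1-s)\,ds\ge2(1-w)y(w).
\]
Hence $\bar y_{k+1}(w)\ge f((1-w)\bar y_k(w))$. At $w=0$, this and \eqref{eq:iterates} give the lower bound on $\bar y_k(0)$. In particular, the trajectory stays positive and is well defined.

For $0<w\le1/20$, put $v_k=1/\bar y_k(w)-1$. Then $v_0\le2/w$, and \eqref{eq:mobius} gives
\[
v_{k+1}\le\frac{v_k+w}{\Lambda(1-w)}\le\frac56(v_k+w),\qquad\text{so}\qquad v_k\le\frac{2\sigma^{2k}}w+5w.
\]
Taking $w=w_k$ yields $\bar y_k(w_k)\ge1/(1+41\sigma^k)$. The bounds on $M_k$ follow from $M_k\ge(1-w_k)\bar y_k(w_k)$, and they imply $1/M_k\le1+C\sigma^k$. Finally, \eqref{eq:edge} gives $\bar y_{k+1}(0)\le\Lambda\bar y_k(0)/M_k$, and $\prod_kM_k^{-1}\le C$. \qed

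\subsection{Proof of Lemma~\ref{lem:stable}}
Let $Y$ be a profile. Put $W=Y-\bar y_k$, $\alpha=\|W\|_\infty$ and $\beta=\|W\|_1\le\alpha$. Suppose $\alpha\le1/100$, so that $M(Y)>0$. Fix $g$ and $w$. Let $z$ and $\bar z$ be the values of $D^g(w)/T^g(w)$ for $Y$ and $\bar y_k$, and let $\bar T\ge2M_k$ be the latter denominator. Since $D$ and $T$ are linear, we have the exact identity
\begin{equation}\label{eq:identity}
\begin{split}
\bar T\,(z-\bar z)={}&(2-2w+w^2-zw)\,W^g(w)-\int_w^1W^g(s)(2-2s+z)\,ds\\
&+\int_0^1W^{g'}(s)(2-2s-z)\,ds.
\end{split}
\end{equation}
Because $|z|\le1$, the first coefficient lies in $[0,2]$ and the other two are at most $3$ in absolute value. Thus $|z-\bar z|\le(|W^g(w)|+3\beta)/M_k$, which gives
\begin{equation}\label{eq:crude}
\|\Phi(Y)-\bar y_{k+1}\|_\infty\le\Lambda(1+C\sigma^k)(\alpha+3\beta),\qquad\|\Phi(Y)-\bar y_{k+1}\|_1\le C\beta.
\end{equation}

We next sharpen the second bound. The interval $[0,w_{k+1}]$ contributes at most $C\sigma^k\alpha$ to the integral. For $w\ge w_{k+1}$, Lemma~\ref{lem:noiseless} gives $1-\bar z\le C\sigma^k$, and so $1-z\le C(\sigma^k+\alpha)$. Between $z$ and $\bar z$ we then have $f'\le2/\pi+C(\sigma^k+\alpha)$. Replacing $z$ by $1$ on the right of \eqref{eq:identity} changes that side by at most $C(\sigma^k+\alpha)(|W^g(w)|+2\beta)$. After this replacement, its absolute value has integral over $w\in[0,1]$ at most
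\[
\int_0^1|W^g(s)|\big[(2-3s+s^2)+s(3-2s)\big]\,ds+\int_0^1|W^{g'}(s)|\,|1-2s|\,ds\le3\beta,
\]
because the bracket equals $2-s^2$. Since $1/\bar T\le(1+C\sigma^k)/2$, we conclude that
\[
\|\Phi(Y)-\bar y_{k+1}\|_1\le\big(3/\pi+C(\sigma^k+\alpha)\big)\beta+C\sigma^k\alpha.
\]
Now $3/\pi<1$ and $\beta\le\alpha$. So there is an absolute $\alpha_*\in(0,1/100]$ such that the right side is at most $\beta+C\sigma^k\alpha$ whenever $\alpha\le\alpha_*$.

As long as $\alpha_k\le\alpha_*$, Lemma~\ref{lem:recursion} and \eqref{eq:noise} therefore give
\[
\alpha_{k+1}\le\Lambda(1+C\sigma^k)(\alpha_k+3\beta_k)+\varepsilon_{k+1},\qquad
\beta_{k+1}\le\beta_k+C\sigma^k\alpha_k+\varepsilon_{k+1}.
\]
Put $U_k=\Lambda^{-k}\alpha_k+(5/6)^k\beta_k$. The numbers $\sigma$, $6/(5\Lambda)$ and $5\sigma\Lambda/6$ are all less than $0.97$. Hence
\[
U_{k+1}\le\big(1+C(0.97)^k\big)U_k+2\varepsilon\sqrt{k+1}\,(5/6)^{k+1},\qquad U_0\le2\varepsilon.
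\]
This implies $U_k\le C_0\varepsilon$ with an absolute $C_0$. With $c_0=\alpha_*/C_0$, induction shows that $\alpha_k\le\alpha_*$ for all $k\le K$, so these bounds hold throughout. The last claim of the lemma follows from \eqref{eq:crude}. \qed

\subsection{Proof of the lower bound \eqref{eq:lower}}\label{sec:lower}
Put $a_k=-Y_k^1(0)$. We first show that the gap closes if the edge of class 1 is on the wrong side while almost all the data is near the correct axes. We then show that a small bias in the first lines leads to this situation.

\begin{lemma}\label{lem:trap}
For each $a_*\in(0,1/2)$ there are $\tau>0$ and $m_0$ with the following property. Suppose that $m\ge m_0$, $a_K\ge a_*$ and $\|Y_K-1\|_1\le\tau^2/8$. Then, given the first $K+1$ applications, $\theta_\infty=0$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Choose $\tau$ small enough that $2\tau\le a_*$, that $f(x)-x\ge4\tau$ on $[a_*,0.9]$, and that the numerical estimates below hold. Call a profile \emph{saturated} if $Y^g(\tau/8)\ge1-\tau$ for both $g$. By monotonicity, $Y_K$ is saturated.

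A saturated profile has $\|Y-1\|_1\le5\tau/4$, and hence $M\ge1-5\tau/4$ and $|B|\le2\tau$. At $w=\tau/8$, formula \eqref{eq:TD} gives
\[
T^g-D^g\le2\tau+\int_0^{1/2}\big(1-Y^{g'}(s)\big)(1-2s)\,ds\le2\tau+\frac\tau4+\frac\tau4.
\]
Therefore $1-\Phi(Y)^g(\tau/8)\le\frac5{2\pi}\tau+O(\tau^2)\le0.9\tau$.

It follows that, as long as $\varepsilon_k\le\tau/10$ for $k>K$, the profiles $Y_k$ remain saturated. By \eqref{eq:edge}, they also satisfy
\[
a_{k+1}\ge f(a_k-2\tau)-\tau/10\ge f(a_k)-3\tau.
\]
So $a_k$ increases by at least $\tau$ per step until it reaches $0.9$, and it then stays at least $0.9$. This happens by time $K'=K+\lceil1/\tau\rceil$.

Let $\hat q_k=(Y_k^1(0)+Y_k^2(0))/2$. This is the fraction of the lines of application $k+1$ that pass through the gap, and its conditional mean is $q_k$. If $Y_k$ is saturated and $a_k\ge0.9$, then \eqref{eq:edge} gives
\[
q_{k+1}=\tfrac12\big[f(z+2\hat q_k/M)-f(z)\big],\qquad z=(a_k+B)/M\ge0.85.
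\]
Since $f'(0.85)<0.74$, we obtain $q_{k+1}\le0.8\hat q_k$.

Let $\mathcal F_i$ be the event that $\varepsilon_k\le\tau/10$ for $K<k\le K'+i$. We have shown that
\[
\E(\hat q_{K'+i+1}\mathbf 1_{\mathcal F_{i+1}})\le\E(q_{K'+i+1}\mathbf 1_{\mathcal F_i})\le0.8\,\E(\hat q_{K'+i}\mathbf 1_{\mathcal F_i}).
\]
If $\theta_\infty\ne0$, then $\hat q_{K'+i}\ge1/m$. By Markov's inequality and \eqref{eq:noise},
\[
\Pm(\theta_\infty\ne0)\le m(0.8)^i+2\big(\lceil1/\tau\rceil+i\big)e^{-m\tau^2/200}.
\]
For $i=\lceil10\log m\rceil$ and large $m$, this is at most $1/2$.
\end{proof}

We now choose three absolute constants in order: a small $\eta\le1/4$, a large $R$, and a small $t_0\le\min\{\eta,c_0/2\}$. Put
\[
t=\max\{8\gamma,\ R/\sqrt n\}.
\]
If $t>t_0$, then $\gamma>t_0/8$ or $n<R^2/t_0^2$. In either case $mA_{12}=\pi n\gamma\le C(n\gamma^2+1)$, and \eqref{eq:lower} follows from \eqref{eq:trivial}. Assume from now on that $t\le t_0$.

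\paragraph{Biasing the first application.}
Define a probability measure $\widetilde\Pm$ by changing only the law of the points $\xi_i$ in the first application. Given $N$, they are now independent with density
\[
\tfrac12\big(1+(t/\eta)\sign(\xi)\mathbf 1_{|\xi|<\eta}\big)\qquad\text{on }[-1,1].
\]
The likelihood ratio for one line has second moment $1+t^2/\eta$ under $\Pm$. Under $\widetilde\Pm$, the mean of $\sign(y-\xi)$ is $y-t\varphi(y)$, where $\varphi(y)=(1-|y|/\eta)_+$. We measure $\varepsilon_0$ relative to this new law.

Let $K$ be the largest integer with $2t\Lambda^K\le c_0$. Let $\mathcal E$ be the event that $n/2\le N\le2n$, $\varepsilon_0\le\eta t$, and $\varepsilon_k\le\eta t\sqrt k$ for $1\le k\le K$. We have $m\ge n\ge R^2$ and $nt^2\ge R^2$. So Chebyshev's inequality for $N$ and the tail bound in \eqref{eq:noise} give $\widetilde\Pm(\mathcal E)\ge1/2$, provided $R$ is large in terms of $\eta$.

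On $\mathcal E$, the functions $Y_0^1$ and $Y_0^2$ are within $\eta t$ of $\bar y_0-t\varphi(\bar y_0)$ and $\bar y_0+t\varphi(\bar y_0)$, respectively. Since $\varphi(\bar y_0(w))=0$ for $w\ge2\eta$,
\[
\alpha_0\le2t,\qquad\beta_0\le3\eta t,\qquad a_0\ge t(1-\gamma/\eta)-\gamma-\eta t\ge t/2.
\]

\paragraph{Growth of the bias.}
We continue on $\mathcal E$. Lemma~\ref{lem:stable} with $\varepsilon=2t$ gives two bounds on $\beta_k$ for $k\le K$, the second by iterating its last claim:
\[
\beta_k\le t\,\psi_k(\eta),\qquad\psi_k(\eta):=\min\{2C_0(6/5)^k,\ \eta C^{k+1}\}.
\]
Because $6/5<\Lambda$, dominated convergence lets us fix $\eta$ so small that
\begin{equation}\label{eq:small}
\sum_{k\ge0}\Lambda^{-k}\big(2\psi_k(\eta)+\eta\sqrt{k+1}\big)\le\frac1{12}.
\end{equation}
We have $|B(Y_k)|\le2\beta_k$ and $0<M(Y_k)\le1$. Thus, by \eqref{eq:edge},
\begin{equation}\label{eq:drift}
a_{k+1}\ge f(a_k-2\beta_k)-\varepsilon_{k+1}\qquad\text{whenever }a_k\ge2\beta_k.
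\end{equation}
We claim that, for $k\le K$,
\[
a_k\ge f^{\circ k}(t/2)-\Lambda^k\sum_{i<k}\Lambda^{-i}(2\beta_i+\varepsilon_{i+1}).
\]
This holds for $k=0$. Suppose it holds for some $k\le K$. Since $t\Lambda^k\le1$, inequality \eqref{eq:iterates} gives $f^{\circ k}(t/2)\ge t\Lambda^k/3$. Together with \eqref{eq:small}, this yields $a_k-2\beta_k\ge t\Lambda^k/4>0$. If $k<K$, then \eqref{eq:drift} and the Lipschitz bound on $f$ give the claim for $k+1$.

In particular, by the maximality of $K$ and Lemma~\ref{lem:noiseless},
\[
a_K\ge\frac{t\Lambda^K}4\ge\frac{c_0}{11},\qquad
\|Y_K-1\|_1\le\beta_K+1-M_K\le C_0c_0\Big(\frac6{5\Lambda}\Big)^K+42\sigma^K.
\]

\paragraph{Removing the bias.}
Take $\tau$ and $m_0$ from Lemma~\ref{lem:trap} with $a_*=c_0/11$. As $t_0\to0$, both $K$ and the lower bound $m\ge R^2/t_0^2$ tend to infinity. So for small enough $t_0$, the hypotheses of that lemma hold on $\mathcal E$. This event depends only on the first $K+1$ applications, and the later ones have the same law under $\Pm$ and $\widetilde\Pm$. Hence $\widetilde\Pm(\theta_\infty=0,\ N\le2n)\ge1/4$. By the Cauchy--Schwarz inequality,
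\[
\frac1{16}\le\Pm(\theta_\infty=0)\,(1+t^2/\eta)^{2n}\le\Pm(\theta_\infty=0)\exp\Big(\frac{2(64n\gamma^2+R^2)}\eta\Big).
\]
Since $n\gamma^2=mA_{12}^2/(\pi\Omega)$, this proves \eqref{eq:lower}. \qed

\end{document}
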